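# INTRINSIC COMPUTATIONAL COMPLEXITY OF EQUIVARIANT NETWORKS AT EVERY DEPTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A two-layer ReLU network with an invariant output can be made layer-wise equivariant at twice the cost. For deeper networks, the available unconditional conversion multiplies the cost by the order of the group. This paper gives group-independent bounds at every depth. We prove that (1) in each fixed input dimension, the equivariant complexity of *every* invariant function equals, up to a constant factor, its unconstrained complexity plus its *orbit scale*, which is the least dimension of quotient representations that can express it at all; (2) in fixed dimension, the worst-case cost is $\Theta(2^m)$ for $m$ neurons with skip connections (dimension at least 2), and $\Theta(P^2)$ for a fixed number of at least three hidden layers whose widths have product $P$ (dimension at least 6); and (3) $5\cdot4^m$ neurons suffice for every group, dimension and depth. Up to a dimensional constant, the orbit scale depends on a function only through its symmetry group.

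## 1 INTRODUCTION

Symmetry is commonly built into a neural network by making each layer equivariant (Cohen & Welling, 2016). Every neuron must then be accompanied by its transformed copies, which can be expensive for a large group. Anonymous (n.d., Theorem 4.4) showed that the expense is small with one hidden layer: if $m$ ReLU neurons compute an invariant function, a layer-wise equivariant network computes it with intrinsic complexity at most $2m$. The proof reads the neurons off the hyperplanes on which the output bends. In a deep network the neurons need not be visible in the output, so this argument does not apply.

This paper removes the restriction on depth. We compare the least complexity $\mathcal C_G(F)$ of a layer-wise equivariant network for $F$ with the least size $\mathcal C(F)$ of an unconstrained one.

We first determine the order of $\mathcal C_G(F)$ for each individual function. An equivariant network needs at least $\mathcal C(F)$ neurons. It also needs representations large enough to express $F$, a requirement measured by the orbit scale $\mathcal R_G(F)$. In fixed dimension $n$ there is no further obstacle, and the two costs add:
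$$\mathcal C_G(F)=\Theta_n\big(\mathcal C(F)+\mathcal R_G(F)\big).$$
The proof identifies the extra symmetries forced on a network whose neurons have small orbits, and then canonicalizes the input using orbits of the same size.

We then bound $\mathcal C_G(F)$ in terms of a given network. The additive term is at most linear in the number of active hyperplanes and at most quadratic in the product of the widths. Examples show that both rates are optimal. A separate construction gives the bound $5\cdot4^m$ which, like $2m$, involves neither the group nor the dimension.

The constructions may increase the depth. For one hidden layer, the known constant 2 remains better than ours.

## 2 RELATED WORK

**From invariant outputs to equivariant layers.** The closest work is Anonymous (n.d.), from which we take intrinsic complexity, feature gaps and active hyperplanes. Chen et al. (2026) also prove the doubling bound, and give a conversion with factor $|G|$ that extends to several layers. Agrawal & Ostrowski (2022) classify invariant shallow networks. Bökman & Kahl (2023) ask when an equivariant ReLU network can be rewritten with equivariant layers. Shahverdi et al. (2026) obtain such a rewriting under an identifiability hypothesis, which we do not assume.

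**Cost of symmetry.** Siegel et al. (2026) study approximation rates of equivariant architectures. Bhattacharyya (2026) proves additive overheads, counted in shared parameters, for symmetric groups on Boolean inputs. Our bounds count all neurons, are exact on $\mathbb R^n$, and cover every finite linear group.

**Techniques.** That small orbits force extra symmetry is familiar from symmetric circuits (Anderson & Dawar, 2017) and invariant tensor networks (Maron et al., 2019). Gibson et al. (2024) study how ReLU mixes irreducible representations. Running a backbone on a canonical input is standard (Kaba et al., 2023). A continuous canonical choice may not exist (Dym et al., 2024), so we glue several local choices. Our dimension-free bound uses the Brianchon–Gram identity; Zanotti (2025) uses a related decomposition to build unconstrained networks in the plane. Example 4.6 uses the folding construction of Ben-Tal & Nemirovski (2001).

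## 3 PRELIMINARIES

A finite group $G$ acts on $\mathbb R^n$ by a linear representation $\rho$. The *orbit* of a function $u$ is $\{u\circ\rho_g:g\in G\}$. A *quotient representation* is a transitive permutation representation. Write $\sigma(t)=\max(t,0)$ and $e(t)=\exp(2\pi it)$, and let $\{t\}$ be the fractional part of $t$.

Representations commuting with $\sigma$ consist of permutation matrices with positive rescalings (Anonymous, n.d., Lemma 5.2). We use two further results.

**Jordan's theorem.** Every finite subgroup of $\mathrm{GL}_n(\mathbb C)$ has an abelian subgroup of index at most a constant $J_n$. For $n\ge71$ one can take $J_n=(n+1)!$ (Collins, 2007).

**Brianchon–Gram identity** (see Beck & Robins, 2015). Every convex polytope $Q$ satisfies $\mathbf 1_Q=\sum_c(-1)^{\dim c}\mathbf 1_{T_cQ}$, summed over its nonempty faces, including $Q$. Here $T_cQ$ consists of the $x$ with $y_c+t(x-y_c)\in Q$ for small $t>0$, where $y_c$ lies in the relative interior of $c$.

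A continuous function is *piecewise linear* if it is affine on each cell of a finite hyperplane arrangement. Its *pieces* are the affine functions that agree with it on some nonempty open set. A *feature gap* is the difference of its linear parts on two adjacent cells, and is normal to the hyperplane between them. A hyperplane is *active* if it carries a nonzero gap.

## 4 MAIN RESULTS

This section fixes the measurements, states the bounds, and examines their tightness. Throughout, $F:\mathbb R^n\to\mathbb R$ is a $G$-invariant output of a ReLU network, and $K_n=2^{O(n\log(n+1))}$ depends on $n$ alone.

### 4.1 PROBLEM SETTINGS AND MEASUREMENTS

**Unconstrained networks.** A network with $L\ge1$ hidden layers computes
$$x^{(0)}=x,\qquad x^{(l)}=\sigma(W^{(l)}x^{(l-1)}+b^{(l)}),\qquad F=W^{(L+1)}x^{(L)}+b^{(L+1)}.$$
With widths $m_1,\dots,m_L$, it has $m=\sum m_l$ neurons and $P=\prod m_l$ paths. We regard pre-activations as functions of $x$. *Skip connections* let each neuron and the output read the input and all earlier neurons. They are allowed only where mentioned.

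**Layer-wise equivariant networks (LENs).** A LEN has hidden representations $\psi^{(l)}$ commuting with $\sigma$ such that
$$W^{(l)}\psi_g^{(l-1)}=\psi_g^{(l)}W^{(l)},\qquad \psi_g^{(l)}b^{(l)}=b^{(l)},$$
where $\psi^{(0)}=\rho$ and $\psi^{(L+1)}=1$. Group-averaging networks are a special case.

**Definition 4.1** (Complexity). The intrinsic complexity of a network is the number of pre-activations in each layer, counted up to positive scaling and summed over the layers. Its minimum over networks for $F$ is $\mathcal C(F)$, and its minimum over LENs for $F$ is $\mathcal C_G(F)$.

Proportional neurons can be merged, so $\mathcal C(F)$ is also the least number of neurons in a network for $F$.

**Definition 4.2** (Orbit scale). $\mathcal R_G(F)$ is the least $R$ such that $F$ is computed by a LEN whose hidden representations are sums of quotient representations of dimension at most $R$. Width and depth are unrestricted.

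The upper bounds below hold for the actual number of neurons, and introduce no biases if the given network has none. Outputs in $\mathbb R^d$ can be treated coordinatewise at a further factor $O(d)$.

### 4.2 THE ORDER OF THE INTRINSIC COMPUTATIONAL COMPLEXITY

**Theorem 4.3.** *For every $G$, $\rho$ and $F$,*
$$\max\{\mathcal C(F),\mathcal R_G(F)\}\le\mathcal C_G(F)\le K_n\big(\mathcal C(F)+\mathcal R_G(F)\big).$$

The network witnessing $\mathcal R_G(F)$ may be arbitrarily large, and the one witnessing $\mathcal C(F)$ may have no internal symmetry. The theorem achieves both optima at once, up to the factor $K_n$.

### 4.3 UPPER BOUNDS INDEPENDENT OF THE GROUP

**Theorem 4.4.** *If $F$ has $H$ active hyperplanes and is computed by a network with $m$ neurons and $P$ paths, then*
$$\mathcal C_G(F)\le K_n\big(m+\min\{H,P^2\}\big).$$

**Theorem 4.5.** *If $F$ is computed with $m$ neurons, possibly with skip connections, then a LEN with $\min\{n,m\}$ hidden layers and at most $5\cdot4^m$ neurons computes $F$.*

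### 4.4 CAN THE UPPER BOUNDS BE IMPROVED?

**Example 4.6.** *For $z_0\in\mathbb C$ let $z_j=e^{-i\pi/2^j}(\operatorname{Re}z_{j-1}+i|\operatorname{Im}z_{j-1}|)$. With skip connections, $m$ neurons compute $F=\operatorname{Re}z_m$. This function is invariant under the rotation group $G$ of order $2^m$, and $\mathcal R_G(F)=2^m$.*

**Example 4.7.** *Let $w_1,\dots,w_k\ge2$ be integers with product $w$, and let $p\in(w/2,w]$ be prime. Let $G=\{a\in(\mathbb Z/p)^3:a_1+a_2+a_3=0\}$ act on $\mathbb C^3$ by $z_j\mapsto e(a_j/p)z_j$. A network of widths $O(w_1),\dots,O(w_k),O(1),1$ computes an invariant $F$ with $\mathcal R_G(F)=p^2$.*

**Corollary 4.8.** *Take the worst case of $\mathcal C_G(F)$ over all finite groups and invariant outputs on $\mathbb R^n$.*

1. *For $n\ge2$ and $m$ neurons with skip connections, it lies between $2^m$ and $\min\{K_n2^m,\,5\cdot4^m\}$.*
2. *For fixed $n\ge6$, fixed $L\ge3$ and at most $P$ paths, it is $\Theta(P^2)$ as $P\to\infty$.*

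### 4.5 A QUANTITATIVE NO-FREE-LUNCH THEOREM

By Theorem 4.3, the orbit scale is an unavoidable cost. It is essentially determined by symmetry alone, however complicated the function is.

**Theorem 4.9.** *If two invariant outputs $F,F'$ have the same stabilizer in $\mathrm{GL}_n(\mathbb R)$, then $\mathcal R_G(F)\le J_n\mathcal R_G(F')$. For abelian $G$, the two orbit scales are equal.*

## 5 PROOF SKETCH

This section reduces the theorems to lemmas, which are proved in the appendix. The first lemma lets us design networks without tracking weight sharing. For any network, let $U_l$ be the union of the orbits of its pre-activations in layer $l$. Call $\sum_l|U_l|$ its *orbit count*.

**Lemma 5.1.** *If the network computes $F$, then so does a LEN whose $l$-th hidden representation is the permutation representation on $U_l$.*

### 5.1 PROOF SKETCH OF THEOREMS 4.3, 4.4 AND 4.9

**Stage 1. Pass to frequencies.** Replace $G$ by $\rho(G)$. Choose an abelian subgroup $A$ of index at most $J_n$, taking $A=G$ if $G$ is abelian. There are coordinates $z_1,\dots,z_k$, each real or complex, in which $a\in A$ acts by $z_j\mapsto e(\chi_j(a))z_j$. Let $r_j$ be the order of the character $\chi_j:A\to\mathbb R/\mathbb Z$.

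The group $T=\prod_j r_j^{-1}\mathbb Z/\mathbb Z$ acts by rotating the coordinates independently. Its dual is $D=\bigoplus_j\mathbb Z/r_j$, with standard generators $\delta_j$. Put $\chi(\lambda)=\sum_j\lambda_j\chi_j$ for $\lambda\in D$. Every function decomposes uniquely as
$$u=\sum_{\lambda\in D}u_\lambda,\qquad u_\lambda(t\cdot x)=e(\lambda\cdot t)u_\lambda(x).$$
Write $\operatorname{spec}u=\{\lambda:u_\lambda\ne0\}$. An element $t$ fixes $u$ exactly when it annihilates $\operatorname{spec}u$. With angle brackets denoting generated subgroups, it follows that
$$\operatorname{spec}\sigma(u)\subseteq\langle\operatorname{spec}u\rangle,\qquad |A\text{-orbit of }u|=|\langle\chi(\operatorname{spec}u)\rangle|.\tag{1}$$

**Stage 2. Describe what small orbits can compute.** Fix $R\ge1$ and delete the coordinates with $r_j>R$. For a prime $p$, let $D_p$ be the $p$-primary part of the remaining group $D$. For $\lambda\in D_p$, let $\|\lambda\|$ be the order of $\chi(\lambda)$. Define
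$$\lambda\sim\mu\iff\|\lambda-\mu\|\cdot\max\{\|\lambda\|,\|\mu\|\}\le R.$$
An *atom* is an element of $D_p$ with at most one nonzero coordinate. Let $S_p$ be generated by the differences $\alpha-\alpha'$ of atoms with $\alpha\sim\alpha'$, and put $S=\bigoplus_pS_p$.

**Definition 5.2.** $F$ is *$R$-admissible* if it does not depend on the deleted coordinates and $\operatorname{spec}F\subseteq S$.

**Lemma 5.3.** *$F$ is $R$-admissible for each of $R=\mathcal R_G(F)$, $R=2H+1$ and $R=4P^2$.*

**Stage 3. Build the network.**

**Lemma 5.4.** *If $F$ is $R$-admissible and is computed with $m$ neurons, then some network for $F$ has all $A$-orbits of size at most $R$ and $A$-orbit count $2^{O(n\log(n+1))}(m+R)$.*

Passing from $A$-orbits to $G$-orbits costs a factor of at most $[G:A]$. Lemmas 5.1, 5.3 and 5.4 therefore give the upper bounds of Theorems 4.3 and 4.4.

For the lower bound, $\mathcal C(F)\le\mathcal C_G(F)$ holds by definition. In a LEN, every translate of a pre-activation is a positive multiple of a pre-activation in the same layer. Distinct translates are not positive multiples of each other, because $G$ is finite. So no orbit is larger than the intrinsic complexity, and Lemma 5.1 gives $\mathcal R_G(F)\le\mathcal C_G(F)$.

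For Theorem 4.9, observe that admissibility depends only on the stabilizer. By continuity, $F$ ignores $z_j$ exactly when it is invariant under halving $z_j$. Also, $\langle\operatorname{spec}F\rangle$ is the annihilator of its stabilizer in $T$. Thus $F$ is $\mathcal R_G(F')$-admissible, and Lemmas 5.4 and 5.1 give $\mathcal R_G(F)\le[G:A]\,\mathcal R_G(F')$.

### 5.2 PROOF SKETCH OF THEOREM 4.5

The *germ* $f_y$ of a piecewise linear $f$ at $y$ is the function that equals $f$ near $y$ and is affine on each ray from $y$. Germs are determined by the function, so $G$ permutes the germs of $F$ even if it does not permute the neurons.

**Lemma 5.5.** *On a nonempty open convex set $O$, a piecewise linear $f$ is a linear combination of its germs $f_y$ with $y\in O$.*

Applied to the two sides of a suitable hyperplane, this lemma expresses each germ through simpler germs and two ReLUs. Counting the germs and the hyperplanes gives the bound.

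## 6 CONCLUSION

The cost of layer-wise equivariance is bounded independently of the group at every depth. In fixed dimension, it has the order of the unconstrained complexity plus the orbit scale, and the worst-case rates are $2^m$ and $P^2$. We have not determined the best $K_n$ in Theorem 4.3. Corollary 4.8 gives the exact exponential base 2 when $2\le n=o(m/\log m)$. For unrestricted $n$, it only places the base between 2 and 4.

## REFERENCES

D. Agrawal and J. Ostrowski. A classification of $G$-invariant shallow neural networks. *NeurIPS*, 2022.

M. Anderson and A. Dawar. On symmetric circuits and fixed-point logics. *Theory of Computing Systems*, 2017.

Anonymous. Intrinsic computational complexity of equivariant neural networks. Manuscript under double-blind review, n.d.

M. Beck and S. Robins. *Computing the Continuous Discretely*. Second edition, Springer, 2015.

A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 2001.

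D. Bhattacharyya. The cost of symmetry: Universality and hardness for permutation-invariant neural networks. arXiv:2612.30403, 2026.

G. Bökman and F. Kahl. Investigating how ReLU-networks encode symmetries. *NeurIPS*, 2023.

Y. Chen, T. Qin, X. Tian, F. He, and D. Tao. Drawback of enforcing equivariance and its compensation via the lens of expressive power. *TMLR*, 2026.

T. Cohen and M. Welling. Group equivariant convolutional networks. *ICML*, 2016.

M. J. Collins. On Jordan's theorem for complex linear groups. *Journal of Group Theory*, 2007.

N. Dym, H. Lawrence, and J. W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. *ICML*, 2024.

J. Gibson, D. Tubbenhauer, and G. Williamson. Equivariant neural networks and piecewise linear representation theory. arXiv:2408.00949, 2024.

S.-O. Kaba, A. K. Mondal, Y. Zhang, Y. Bengio, and S. Ravanbakhsh. Equivariance with learned canonicalization functions. *ICML*, 2023.

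H. Maron, E. Fetaya, N. Segol, and Y. Lipman. On the universality of invariant networks. *ICML*, 2019.

V. Shahverdi, G. L. Marchetti, G. Bökman, and K. Kohn. Identifiable equivariant networks are layerwise equivariant. *ICML*, 2026.

J. W. Siegel, S. Hordan, H. Lawrence, A. Syed, and N. Dym. Quantitative approximation rates for group equivariant learning. arXiv:2602.20370, 2026.

L. Zanotti. Linear-size neural network representation of piecewise affine functions in $\mathbb R^2$. arXiv:2503.13001, 2025.

## A APPENDIX

### A.1 PROOF OF LEMMA 5.1

Put $Y_l(x)=(u(x))_{u\in U_l}$. Then $Y_l(\rho_gx)=\psi^{(l)}_gY_l(x)$ for the permutation representation $\psi^{(l)}$ on $U_l$. The map $Y_1$ is affine, and comparing coefficients shows that its weights and bias are equivariant.

For $l\ge2$, composing the original neuron equations with the maps $\rho_g$ shows that $Y_l=W\sigma(Y_{l-1})+b$ for some $(W,b)$. Substituting $\rho_gx$ for $x$ shows that
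$$\big((\psi_g^{(l)})^{-1}W\psi_g^{(l-1)},\ (\psi_g^{(l)})^{-1}b\big)$$
satisfies the same equation. The average of these pairs over $G$ also satisfies it, and is equivariant. Since $F$ is invariant, the same argument handles the output layer. ∎

### A.2 STRUCTURE OF THE SUBGROUP $S$

On $D_p$ we have $\|\lambda+\mu\|\le\max\{\|\lambda\|,\|\mu\|\}$ and $\|c\lambda\|\le\|\lambda\|\le R$ for integers $c$. Call $\lambda$ *small* if $\|\lambda\|^2\le R$. The small elements form a subgroup, and any two of them are related by $\sim$.

If $\lambda\sim\mu$ and $\lambda$ is not small, then $\|\lambda-\mu\|\le R/\|\lambda\|<\|\lambda\|$, so $\|\mu\|=\|\lambda\|$. Together with the inequality for sums, this shows that $\sim$ is an equivalence relation, with the small elements as one class. It is preserved by integer multiples. Equivalent elements have a small difference, so every element of $S_p$ is small.

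**Lemma A.1.** *For any ordering of the coordinates, there are atoms $\alpha_j\sim\alpha'_j$, supported on coordinate $j$ and on earlier coordinates respectively, with the following property. Every element of $S_p$ supported on the first $j$ coordinates is an integer combination of the $\alpha_i-\alpha_i'$ with $i\le j$.*

*Proof.* Let $S^j$ be generated by the differences of equivalent atoms on the first $j$ coordinates, with $S^0=0$. Consider the atoms on coordinate $j$ that are equivalent to an earlier atom, where $0$ counts as an earlier atom. They form a subset of a cyclic $p$-group that is closed under multiples. Hence they are the multiples of one atom $\alpha_j$, equivalent to an earlier atom $\alpha_j'$.

We claim that $S^j=S^{j-1}+\mathbb Z(\alpha_j-\alpha_j')$. If $c\alpha_j\sim\alpha'$ with $\alpha'$ earlier, then $c\alpha_j'\sim\alpha'$, and
$$c\alpha_j-\alpha'=c(\alpha_j-\alpha_j')+(c\alpha_j'-\alpha')$$
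has the required form. A difference of equivalent atoms on coordinate $j$ is itself an atom equivalent to $0$, so it is covered too.

If $s+c(\alpha_j-\alpha_j')$, with $s\in S^{j-1}$, has zero $j$-th coordinate, then $c\alpha_j=0$. Thus $c\alpha_j'\sim0$, and the element lies in $S^{j-1}$. Descending from $j=k$ proves the lemma. ∎

Call $\lambda\in D_p$ *good* if some atom $\alpha$ satisfies $\lambda\sim\alpha$ and $\lambda-\alpha\in S_p$. Call an element of $D$ good if all its primary components are good. Multiples of the $\delta_j$ are good.

**Lemma A.2.** *(a) If $\lambda$ is good and $\chi(\lambda)=0$, then $\lambda\in S$. (b) If $\lambda^1,\dots,\lambda^t$ are good and $|\langle\chi(\lambda^i),\chi(\lambda^j)\rangle|\le R$ for all $i,j$, then all their integer combinations are good.*

*Proof.* It suffices to work in $D_p$. In (a), $\lambda$ is small. Its atom is therefore equivalent to $0$ and lies in $S_p$, so $\lambda\in S_p$.

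For (b), note that multiples of good elements are good. Moreover, two equivalent good elements differ by an element of $S_p$, since their atoms are equivalent.

Let $\|\lambda^1\|$ be maximal. An element of maximal order in a finite abelian $p$-group generates a direct summand. Applying this in $\langle\chi(\lambda^1),\chi(\lambda^i)\rangle$ gives integers $c_i$ with
$$\|\lambda^i-c_i\lambda^1\|\le R/\|\lambda^1\|.$$
Thus $\lambda^i\sim c_i\lambda^1$ and $\lambda^i-c_i\lambda^1\in S_p$. For $\lambda=\sum n_i\lambda^i$ and $c=\sum n_ic_i$, we obtain $\lambda-c\lambda^1\in S_p$ and $\|\lambda-c\lambda^1\|\le R/\|\lambda^1\|$. Hence $\lambda\sim c\lambda^1$, and $\lambda$ is good. ∎

### A.3 PROOF OF LEMMA 5.3

Invariance gives $\chi=0$ on $\operatorname{spec}F$. By Lemma A.2(a), it suffices to show that $F$ ignores the coordinates with $r_j>R$ and has a good spectrum.

**Case $R=\mathcal R_G(F)$.** Take a network whose pre-activations have orbits of size at most $R$. By (1), no first-layer neuron reads a coordinate with $r_j>R$. Affine functions of the remaining coordinates have good spectra, and linear combinations preserve this property. If a pre-activation $u$ has a good spectrum, then so does $\sigma(u)$, by (1) and Lemma A.2(b). Induction over the layers finishes this case.

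**Case $R=2H+1$.** The group $A$ permutes the active hyperplanes. An element fixing one of them maps each of its normals $\nu$ to $\pm\nu$. Hence every nonzero feature gap has an $A$-orbit of size at most $2H$.

If $r_j>R$, then by (1) no gap involves $z_j$. All pieces then have the same linear term in $z_j$. This term is $A$-invariant and therefore zero.

Suppose that $i\ne j$ are remaining coordinates with $|\langle\chi_i,\chi_j\rangle|>R$. By (1), no gap involves both. The distribution $\partial_v\partial_{v'}F$ is carried by the facets between cells, with density proportional to $\nu(v)\nu(v')$ on a facet with gap $\nu$. It therefore vanishes for directions $v,v'$ in coordinates $i,j$ respectively. Consequently
$$F=F|_{z_i=0}+F|_{z_j=0}-F|_{z_i=z_j=0},$$
so each $\lambda\in\operatorname{spec}F$ has $\lambda_i=0$ or $\lambda_j=0$. Lemma A.2(b), applied to the $\delta_j$ with $\lambda_j\ne0$, shows that $\lambda$ is good.

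**Case $R=4P^2$.** Each path determines a linear form: its first-layer weight vector times its later weights. The linear part of any piece of $F$ is a sum of some of these $P$ forms. So the linear parts span a space of dimension at most $P$ over $\mathbb Q$.

If $F$ depends on $z_j$, some piece has a term $\operatorname{Re}(cz_j)\not\equiv0$. Its translates are pieces with the terms $\operatorname{Re}(c\,e(s/r_j)z_j)$, $s\in\mathbb Z$. These terms span a rational space of dimension $\varphi(r_j)$, where $\varphi$ is Euler's function. Thus $\varphi(r_j)\le P$.

Prime powers satisfy $q\le2\varphi(q)$, and also $q\le\varphi(q)^2$ unless $q=2$. Hence $r_j\le2P^2$, and every prime power dividing $r_j$ is at most $2P$. All atoms on such coordinates are therefore small and lie in $S$. This gives $\operatorname{spec}F\subseteq S$. ∎

### A.4 PROOF OF LEMMA 5.4

Delete the coordinates with $r_j>R$. If none remain, $F$ is constant. In this proof, orbits and invariance refer to $A$. We use skip connections until Step 5.

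Two elementary operations are needed. For $b\ge0$, let
$$\operatorname{clip}(v,b)=\sigma(v+b)-\sigma(v-b)-b,$$
applied separately to real and imaginary parts. It equals $v$ if $|v|\le b$, and $0$ if $b=0$. Next, for $\tau\ge0$ and $\xi,s\in N^{-1}\mathbb Z$,
$$\tau\mathbf 1[\xi\ge s]=N\big(\sigma(\tau\xi-s\tau+\tau/N)-\sigma(\tau\xi-s\tau)\big).\tag{2}$$
We take $N=\operatorname{lcm}(r_j)$. Formula (2) uses two neurons that read $\tau$ and $\tau\xi$.

**Step 1. Sectors and charts.** Let $\gamma_j=\pi/(4r_j)$. For $c\in\{0,1,2,3\}$ and $s\in r_j^{-1}\mathbb Z/\mathbb Z$, put $\zeta=e(-s-c/(4r_j))z_j$ and
$$b_{j,c,s}=\sigma\big(\operatorname{Re}\zeta-\cot(2\gamma_j)|\operatorname{Im}\zeta|\big),\qquad\beta_{j,c}=\sum_sb_{j,c,s}.$$
The argument of $\sigma$ equals $|z_j|\sin(2\gamma_j-|\arg\zeta|)/\sin2\gamma_j$. For fixed $j,c$, at most one $b_{j,c,s}$ is therefore positive. Some pair $(c,s)$ has $|\arg\zeta|\le\gamma_j$, so $\max_c\beta_{j,c}\ge|z_j|/2$. The group $T$ permutes these $O(nR)$ neurons and fixes each $\beta_{j,c}$.

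A *chart* consists of an ordering of the coordinates and a choice of $c_j$ for each $j$. There are $4^kk!$ charts. Fix one, relabel the coordinates in its order, and write $b_{j,s}=b_{j,c_j,s}$ and $\beta_j=\beta_{j,c_j}$. Define the invariant functions
$$d=\sum_{j,c}\sigma(\beta_{j,c}-\beta_j)+\sum_{j<k}\sigma(\beta_{j+1}-\beta_j),\qquad\tau_j=\min\{\beta_1,\dots,\beta_j\}.$$
On $Z=\{d=0\}$ we have $\tau_j=\beta_j\ge|z_j|/2$. The sets $Z$ of all the charts cover the input space.

**Step 2. Adding phases.** Where $\beta_i>0$, let $\theta_i$ be the unique $s$ with $b_{i,s}>0$. Then $\theta_i(t\cdot x)=\theta_i(x)+t_i$. For $\lambda\in D$ supported on the first $j$ coordinates, define
$$[\lambda]_j=\tau_j\{\lambda\cdot\theta\},$$
with value $0$ where $\tau_j=0$. The same convention applies to other multiples of $\tau_j$ below. The function $[\lambda]_j$ is fixed by the kernel of $\chi(\lambda)$.

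If $\lambda$ is supported on one coordinate $i\le j$, then
$$[\lambda]_j=\sum_s\{\lambda_is\}\min\{\tau_j,b_{i,s}\}.$$
All these minima together need $O(n^2R)$ neurons, which $A$ permutes. Furthermore, (2) with $\tau=\tau_j$, $\tau\xi=[\lambda]_j+[\mu]_j$ and $s=1$ computes the carry of an addition modulo 1. Thus $[\lambda+\mu]_j$ is obtained from $[\lambda]_j$ and $[\mu]_j$ by two neurons, each with an orbit of size at most $|\langle\chi(\lambda),\chi(\mu)\rangle|$.

Let $\lambda\in S_p$ be supported on the first $j$ coordinates. By Lemma A.1,
$$\lambda=\sum_{i\le j}(n_i\alpha_i-n_i\alpha_i').$$
Compute each bracket by one addition. Its orbits have size at most $\|n_i\alpha_i\|\,\|n_i\alpha_i-n_i\alpha_i'\|\le R$. Then add the brackets. They and their partial sums are small, so these orbits also have size at most $R$. If $q_p$ is the exponent of $D_p$, computing $[\lambda]_j$ therefore adds $O(n\min\{R,q_p^2\})$ to the orbit count.

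We sum this over the primes dividing $N$, of which there are at most $n\log_2R$. Each $q_p$ divides some $r_j\le R$. For a fixed $j$, at most three of these prime powers exceed $R^{1/4}$, and the squares of the others sum to at most $\sqrt R\log_2R$. Hence
$$\sum_{p\mid N}\min\{R,q_p^2\}=O(nR).\tag{3}$$

**Step 3. Canonical phases.** The preimage of $\langle\operatorname{spec}F\rangle$ in $\mathbb Z^k$ is a lattice containing $\bigoplus r_j\mathbb Z$. By Hermite normal form, it has a basis forming the rows of a lower triangular matrix $M$, with $0\le M_{il}<M_{ll}$ for $l<i$. Factoring out the diagonal on the right and using forward substitution shows that the entries of $M^{-1}$ have absolute value at most $2^n$. Every $t\in M^{-1}\mathbb Z^k$ defines an element of $T$ that annihilates $\operatorname{spec}F$, and so fixes $F$.

Let $\mu_{i,p}$ be the $p$-primary component of the image of row $i$ in $D$. It is supported on the first $i$ coordinates, lies in $S_p$ by admissibility, and satisfies $\chi(\mu_{i,p})=0$. Compute all the invariant functions $[\mu_{i,p}]_j$ with $i\le j$. By (3), this adds $O(n^4R)$ to the orbit count. Put
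$$\eta_i=\sum_{p\mid N}\{\mu_{i,p}\cdot\theta\},\qquad\vartheta_j=\sum_{i\le j}(M^{-1})_{ji}\eta_i.$$
Then $\tau_j\vartheta_j$ is a linear combination of the invariant functions just computed.

Fix $x$. Let $j_0$ be the last index with $\tau_{j_0}>0$, or $0$ if there is none. Lift $\theta_1,\dots,\theta_{j_0}$ to real numbers. For $i\le j_0$, the number $v_i=\eta_i-(M\theta)_i$ is an integer. Set $v_i=0$ for $i>j_0$ and $t=M^{-1}v$. Triangularity gives
$$\vartheta_j=\theta_j+t_j\quad(j\le j_0),\qquad F(t\cdot x)=F(x).\tag{4}$$
In particular $\vartheta_j\in r_j^{-1}\mathbb Z$. Also $|\vartheta_j|\le n^22^n\log_2R$. Applying (2) at the integers in this range computes $\tau_j\{\vartheta_j\}$. A further $r_j+1$ applications give all the functions $\tau_j\mathbf 1[\vartheta_j\equiv s\bmod1]$. This uses $2^{O(n)}R$ invariant neurons.

**Step 4. Canonical input.** Define
$$y_j=\sum_s\operatorname{clip}\big(e(-s)z_j,2b_{j,s}\big),\qquad X_j=\sum_se(s)\operatorname{clip}\big(y_j,2\tau_j\mathbf 1[\vartheta_j\equiv s]\big).$$
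The group $A$ permutes the terms of the first sum, so $y_j$ and $X_j$ are invariant everywhere. These formulas add $O(nR)$ to the orbit count, in orbits of size at most $R$.

Let $x\in Z$. For $j\le j_0$ we have $y_j=e(-\theta_j)z_j$ and $X_j=e(t_j)z_j$. For $j>j_0$ we have $z_j=X_j=0$. Thus $X(x)=t\cdot x$, and (4) gives $F\circ X=F$ on $Z$.

**Step 5. Gluing.** The function $d$ is nonnegative, piecewise linear and positively homogeneous. We claim that $\operatorname{dist}(x,Z)\le Cd(x)$ for some $C$. Cover the space by finitely many finitely generated cones on which $d$ is linear. Write $x$ as a nonnegative combination of the generators of one cone, and drop the generators on which $d$ is positive. The result lies in $Z$, within a constant times $d(x)$ of $x$.

The function $F\circ X-F$ is Lipschitz and vanishes on $Z$. So for large $\kappa$, every chart satisfies $|F\circ X-F|\le\kappa d$. Since the sets $Z$ cover the space,
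$$F=\min_{\text{charts}}\big(F\circ X+\kappa d\big).$$

For each chart, Steps 1–4 have depth $O(n)$ and orbit count $2^{O(n)}R$. Remove the skip connections and equalize the depths by copying neuron values through $\sigma(\sigma(u))=\sigma(u)$. Carry the input as $\sigma(\pm\operatorname{Re}z_j)$ and $\sigma(\pm\operatorname{Im}z_j)$. This costs a factor $O(n)$ and creates no orbit larger than $R$.

Running the given network on $X$ while carrying $d$ takes at most $2m$ invariant neurons. A binary tree based on $\min\{a,b\}=\sigma(a)-\sigma(-a)-\sigma(a-b)$ takes $O(1)$ invariant neurons per chart. The total orbit count is at most $4^nn!\,(2^{O(n)}R+2m)$. ∎

### A.5 PROOF OF LEMMA 5.5

Let $Q\subset O$ be a full-dimensional polytope. Subdivide it by an arrangement on whose cells $f$ is affine, and let $\ell_C$ be the piece on a maximal cell $C$. Take $x$ in the interior of $Q$ and off the hyperplanes. For each face $c$ of the subdivision, the segment from $y_c$ towards $x$ first enters a unique maximal cell. Therefore
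$$f_{y_c}(x)=\sum_{C\supseteq c}\ell_C(x)\mathbf 1_{T_cC}(x).$$
Applying the Brianchon–Gram identity to each $C$ gives
$$\sum_c(-1)^{\dim c}f_{y_c}(x)=\sum_C\ell_C(x)\mathbf 1_C(x)=f(x).$$
By continuity, the two ends agree on all of $Q$.

There are finitely many germs, since the germ is constant on each relatively open face of the arrangement. So the restrictions to $O$ of $f$ and its germs span a finite-dimensional space. Members of this space are determined by their values on some finite subset of $O$. Choosing $Q$ to contain that subset extends the identity to $O$. ∎

### A.6 PROOF OF THEOREM 4.5

**Counting germs.** The germ of $\sigma(u)$ at $y$ is $u_y$, $0$ or $\sigma(u_y)$, according as $u(y)$ is positive, negative or zero. Thus $F_y$ is obtained by replacing each activation with the identity, with zero, or with itself. So $F$ has at most $3^m$ germs. If $j$ ReLUs remain, the germ has at most $2^j$ pieces. The number of pairs $(f,\ell)$, with $f$ a germ and $\ell$ a piece of $f$, is therefore at most
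$$\sum_j\binom mj2^{m-j}2^j=4^m.$$

**Ranks.** Let $\Delta(f)$ be the span of the differences of the pieces of a germ $f=F_y$, and call its dimension the *rank* of $f$. Members of $\Delta(f)$ vanish at $y$, and their linear parts lie in the span of the input weight vectors of the $m$ neurons. So the rank is at most $L'=\min\{n,m\}$. Let $E_l$ be the span of the germs of rank at most $l$. It is $G$-stable. The space $E_0$ is spanned by the pieces of $F$.

Suppose that $h\in\Delta(f)$ and $h(z)\ne0$. Since $f$ is conical about $y$, we have $f_z=F_{y+\varepsilon(z-y)}$ for small $\varepsilon>0$. The space $\Delta(f_z)$ lies in $\Delta(f)$, and its members vanish at $z$, so it omits $h$. Hence $f_z$ is a germ of $F$ of smaller rank.

**Recursion.** Let $f$ have rank $l\ge1$. For a piece $\ell$ of $f$, let $h=h_{f,\ell}$ be $\ell$ minus the mean of the pieces of $f$. Keep the pairs with $h\ne0$; each such $f$ has at least one. Then $h\in\Delta(f)$ is nonconstant.

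By Lemma 5.5 and continuity, there are $f^\pm\in E_{l-1}$ that equal $f$ on $\{\pm h\ge0\}$. Choose each to have minimum norm for a $G$-invariant inner product on $E_{l-1}$. These choices are unique, so they commute with the action of $G$.

The function $f^+-f^-$ is Lipschitz and vanishes on $\{h=0\}$. Hence one constant $\kappa$ gives $|f^+-f^-|\le\kappa|h|$ for all pairs. Checking the two signs of $h$ yields
$$f=f^-+\sigma(f^+-f^-+\kappa h)-\kappa\sigma(h).\tag{5}$$

**The network.** For $1\le l\le L'$, let $U_l$ consist of:

- $\pm f$, for every germ $f$ of rank less than $l$;
- $h$ and $f^+-f^-+\kappa h$, for every retained pair of rank $l$.

The set $U_l$ is $G$-stable and lies in $E_{l-1}$. By (5) and $f=\sigma(f)-\sigma(-f)$, the span of $\sigma(U_l)$ contains $E_l$. Lemma 5.5 with $O=\mathbb R^n$ gives $F\in E_{L'}$. So the $U_l$ are the pre-activations of a network for $F$, with orbit count at most
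$$2m3^m+2\cdot4^m\le5\cdot4^m.$$
Here we used $m(3/4)^m\le81/64$. Lemma 5.1 completes the proof. ∎

### A.7 PROOFS FOR EXAMPLES 4.6 AND 4.7 AND COROLLARY 4.8

Lemma 5.1 gives $\mathcal R_G(F)\le|G|$, so only lower bounds on the orbit scales are needed.

**Example 4.6.** Each step takes one neuron, since $|v|=2\sigma(v)-v$. By induction, $|z_j|=|z_0|$, and $|\arg z_j|$ is the distance from $\arg z_0$ to the odd multiples of $\pi/2^j$. Thus $F$ is nonconstant and invariant under rotation by $2\pi/2^m$. Any network for $F$ has a nonconstant affine pre-activation, whose orbit has size $2^m$. ∎

**Example 4.7.** Put $\omega=e(1/p)$ and $|v|_1=|\operatorname{Re}v|+|\operatorname{Im}v|$. For small $\varepsilon>0$, define
$$F(z)=\sum_{a\in G}\sigma\Big(\varepsilon-\sum_{j=1}^3|\omega^{-a_j}z_j-1|_1\Big).$$
This function is invariant, with $F(1,1,1)=\varepsilon$ and $F(\omega,1,1)=0$.

*Lower bound.* Apply Lemma 5.3 with $A=G$ and $R=\mathcal R_G(F)$. If $R<p$, then $F$ would be constant. If $p\le R<p^2$, equivalent atoms have the same character. The characters $\chi_1,\chi_2,\chi_3$ are pairwise independent, so equivalent atoms are equal and $S=0$. Then $F$ would be $T$-invariant, which is false.

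*The network.* We first extract the exponent from a point $y_0$ near a $p$-th root of unity. Let $q_l=w_{l+1}\cdots w_k$. For $0\le t<w_l$, the roots $\omega^s$ with $0\le s<p$ and $\lfloor s/q_l\rfloor=t$ are consecutive. So some real affine function $h_{l,t}$ exceeds $3$ on them and is below $-3$ on the other roots.

For a real affine function $v$ and large $\kappa$, put
$$\Gamma_{l,t}[v]=\sigma(\kappa h_{l,t}+v)-\sigma(\kappa h_{l,t}).$$
This equals $v\,\mathbf 1[h_{l,t}>0]$ wherever $|y|\le5$ and $|h_{l,t}(y)|\ge1$. Apply it componentwise to complex $v$. Evaluating at $y=y_{l-1}$, define
$$y_l=\sum_t\Gamma_{l,t}[\omega^{-tq_l}y],\qquad N_l=\sum_t\Gamma_{l,t}[1],\qquad s_l=\sum_ttq_l\Gamma_{l,t}[1].$$
Let $s=\sum_ls_l$ and
$$\Pi=\sigma(|\operatorname{Re}y_0|-2)+\sigma(|\operatorname{Im}y_0|-2)+\sum_l\Big(|N_l-1|+\sum_t\sigma\big(2-|h_{l,t}(y_{l-1})|\big)\Big).$$

If $\Pi<1$, induction shows that at each stage $|y_{l-1}|<5$, all $|h_{l,t}|$ exceed $1$, and exactly one $h_{l,t}$ is positive. Hence $s$ is an integer and $y_k=\omega^{-s}y_0$.

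Choose $\varepsilon<1$ small enough that the $\varepsilon$-discs around the roots are disjoint, and that every $h_{l,t}$ varies by less than $1$ on each disc. On the disc around $\omega^a$, with $0\le a<p$, the stages remove the successive digits of $a$. There $\Pi=0$ and $s=a$. We claim that
$$F(z)=\sigma\Big(\varepsilon-\sum_j\big(\Pi(z_j)+|y_k(z_j)-1|_1\big)-\operatorname{dist}\Big(\sum_js(z_j),\{0,p,2p\}\Big)\Big).$$
The two sides agree if every $z_j$ lies in one of the discs. Otherwise both vanish, since a positive right side forces $\Pi(z_j)<1$ and $|y_k(z_j)-1|<\varepsilon$ for all $j$.

Stage $l$ uses $O(w_l)$ neurons in layer $l$, since $\sigma(2-|h|)=\sigma(h+2)-2\sigma(h)+\sigma(h-2)$. The first two terms of $\Pi$ take $O(1)$ neurons in layer 1. The term $|N_l-1|$ and the running sums take $O(1)$ neurons in layer $l+1$. Layer $k+1$ computes the remaining univariate functions with $O(1)$ neurons, and layer $k+2$ is the outer ReLU. ∎

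**Corollary 4.8.** Both examples extend to larger $n$ by adding unused coordinates on which $G$ acts trivially.

For (1), the lower bound is Example 4.6. In a network with skip connections, the pre-activation of the $i$-th neuron has at most $2^{i-1}$ pieces. By induction over the neurons, $F$ is affine on every cell cut out by the zero sets of the nonconstant ones. Hence $H<2^m$. After removing skip connections, the network has $O(m(m+n))$ neurons. Theorem 4.4 then gives the bound $K_n2^m$, after enlarging $K_n$. Theorem 4.5 gives the other bound.

For (2), Theorem 4.4 and $m\le LP$ give $O(P^2)$. Example 4.7 with $k=L-2$ has $O_L(w)$ paths and $\mathcal C_G(F)\ge p^2>w^2/4$. Choosing $w=\Theta_L(P)$ gives the matching lower bound. ∎
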